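# The Exact Worst Case of the $F_{\max}$-Test for One-Way ANOVA with Functional Data under a Hölder Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $F_{\max}$-test compares $k$ mean functions through the maximum of the pointwise $F$-statistics. We determine how large this maximum can be when the covariance function is Hölder continuous with exponent $2\beta\le1$ and the pointwise moments of some order $q>2$ are bounded. For $q=4$ these are the assumptions of Zhang, Cheng, Tseng and Wu (2013). Let $n$ curves be observed at $M$ points with spacings $O(1/M)$. We give an explicit sequence of critical grid sizes. Between the $K$-th and the next, and away from both, the worst-case limit is the supremum of the largest eigenvalue of a random matrix of rank at most two. For two groups it is the usual limit plus $K$ times the ratio of the larger to the smaller group proportion. One continuous process attains all these limits. It can have any stationary Hölder covariance whose spectral density is at least a multiple of $(1+|\xi|)^{-1-2\beta}$. When $K\to\infty$ and $K\le\sqrt n$, the worst case grows, with exact constants, like $\log(\log M/\log n)$ if $\beta<1/2$ and like $\log^*M-\log^*n$ if $\beta=1/2$. The permutation $F_{\max}$-test is root-$n$ consistent throughout the model if and only if $K$ stays bounded. For fully observed curves, the nonparametric bootstrap test can have level tending to one along a subsequence, and it can have zero local power.

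*Keywords:* chaining; iterated logarithm; local power; nonparametric bootstrap; permutation test; pointwise $F$-test.

## 1. Introduction

Curves are now recorded at high resolution, and groups of curves are often compared by computing a classical statistic at every recorded point and taking the largest value. A finer grid gives such a procedure more chances to find a real difference. It also gives it more chances to find a point at which several curves happen to be atypical together. This paper measures the second effect exactly.

Let $y_a(t)=\mu_{g(a)}(t)+v_a(t)$, $a=1,\dots,n$, be random functions on $\mathcal T=[0,1]$. Here $g(a)\in\{1,\dots,k\}$ is the group of subject $a$, and group $i$ has $n_i$ members. The subject-effect functions $v_a$ are i.i.d. with mean zero and covariance function $\gamma$. The one-way ANOVA problem is to test $H_0:\mu_1=\dots=\mu_k$. With $\mathrm{SSR}_n(t)$ and $\mathrm{SSE}_n(t)$ the between-group and within-group sums of squares at $t$, put
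$$F_n(t)=\frac{\mathrm{SSR}_n(t)/(k-1)}{\mathrm{SSE}_n(t)/(n-k)},\qquad F_{\max}=\sup_{t\in\mathcal T}F_n(t),\qquad F_{\max,M}=\max_{l\le M}F_n(t_l).$$
The grid $0=t_1<\dots<t_M=1$ has spacings at most $C_0/M$, and $M=M_n\to\infty$.

Ramsay and Silverman (2005) calibrated such a maximum by permutation. Zhang, Cheng, Tseng and Wu (2013), henceforth ZCTW, proposed a nonparametric bootstrap (NPB). Assuming a Hölder covariance and bounded pointwise fourth moments, they stated that $F_{\max}$ and its bootstrap version converge to the supremum $R_0$ of a scaled chi-square process, and that the test is root-$n$ consistent.

Other work on suprema of functional data assumes more about the sample paths (Dette, Kokot and Aue, 2020; Berger, Hermann and Holzmann, 2024). There is a reason for this: Hahn (1977) showed that second-moment increment bounds of this order do not imply the central limit theorem in $C[0,1]$. Bastian (2026) avoids that theorem on polynomial grids, but needs a moment of order $2+\delta$ for the supremum norm.

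With pointwise moments only, the relevant results are high-dimensional. Gaussian approximation of sums breaks down near dimension $n^{q/2-1}$ (Kock and Preinerstorfer, 2024). Su and Zhao (2026) proved that dimension $o(n^{q/2-1})$ is necessary and sufficient for studentized means under arbitrary correlation. They and Wu, Guo and Zhou (2026) reach much larger dimensions under a correlation gap, but dense functional data lack the required gap. These results locate the first failure of the Gaussian limit. To our knowledge, what replaces that limit for functional data has not been determined.

This paper makes three contributions. First, we find the least favourable limit law between any two consecutive critical grid sizes. The first critical size is the known one. The later ones are eventually governed by the Hölder condition: their exponents grow geometrically when $\beta<1/2$, and they form towers of exponentials when $\beta=1/2$. Secondly, we obtain the exact rate and constant at which the worst case diverges as the grid passes more and more critical sizes. Thirdly, we characterize the grids on which the permutation test is always root-$n$ consistent, and we show that the NPB test can fail in both level and power.

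Several ingredients are borrowed. Truncating the links of a chain goes back to Ossiander (1987), and splitting off a few large coordinates is familiar from Mendelson (2016). Rare narrow spikes are the classical way to defeat the central limit theorem in $C[0,1]$. That a few large terms add a bounded amount to a self-normalized sum is seen in Logan, Mallows, Rice and Shepp (1973) and is used by Wu, Guo and Zhou (2026). The new step is an exact count of the curves that can be large at one point, together with a construction that attains it.

Section 2 contains the main results, Section 3 treats very fine discretizations, and Section 4 concludes. All proofs are in the Appendix.

## 2. Main Results

### 2.1. Asymptotic Random Expression in the Worst Case

Fix $k\ge2$, $0<\beta\le1/2$ and $q>2$, and put $\nu=q/2-1$.

**Condition A**

1. The $v_a$ are i.i.d. copies of a centred process $v$ whose law does not depend on $n$.
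2. $n_i/n\to\tau_i\in(0,1)$ for each $i$.
3. $\gamma\in C^{2\beta}(\mathcal T\times\mathcal T)$, and $\sigma^2(t):=\gamma(t,t)>0$ for all $t$.
4. $\sup_t E|v(t)|^q<\infty$.

For $q=4$, so that $\nu=1$, these are the conditions that ZCTW place on the errors and sample sizes. For the lower bounds we prescribe a covariance that is as rough as A3 permits.

**Condition B.** The covariance satisfies A3, and $\gamma(t,t')=\int e^{\mathrm i\xi(t-t')}f(\xi)\,d\xi$ with $f(\xi)\ge c(1+|\xi|)^{-1-2\beta}$ for some $c>0$.

The Matérn density $(1+\xi^2)^{-1/2-\beta}$ qualifies. For $\beta=1/2$ so does $e^{-\varepsilon|t-t'|}$ for every $\varepsilon>0$, so the data may be very highly correlated.

We work under the local alternative
$$\mu_i=\mu_0+n_i^{-1/2}d_i,\qquad \mathbf d=(d_1,\dots,d_k)^T\ \text{fixed and continuous},\tag{1}$$
which includes $H_0$ as the case $\mathbf d=0$.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^k$ whose kernel is spanned by $(\sqrt{\tau_1},\dots,\sqrt{\tau_k})^T$, and let $\mathbf e_i$ be the coordinate vectors. Let $\mathbf z$ consist of $k$ independent continuous centred Gaussian processes with covariance $\gamma$. Put
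$$\mathbf w(t)=\frac{\mathbf P\{\mathbf z(t)+\mathbf d(t)\}}{\sigma(t)},\qquad \mathbf u_i=\frac{\mathbf P\mathbf e_i}{\sqrt{\tau_i}},\qquad \chi=\max_i|\mathbf u_i|^2=\max_i\frac{1-\tau_i}{\tau_i}.$$
For integers $K\ge0$ define
$$\Phi_K(\mathbf w)=\max_{i\le k}\lambda_{\max}\big(\mathbf w\mathbf w^T+K\mathbf u_i\mathbf u_i^T\big),\qquad R^{[K]}_{\mathbf d}=\frac1{k-1}\sup_{t\in\mathcal T}\Phi_K(\mathbf w(t)).$$
The case $K=0$ gives the limits stated by ZCTW. In particular $R_0^{[0]}=R_0$.

The critical grid sizes are defined by
$$Q_0(x)=1,\qquad Q_1(x)=x,\qquad Q_{r+1}(x)=\max\{xQ_r(x),\Psi(Q_r(x))\}\quad(r\ge1),$$
where $\Psi(x)=x^{1/(1-2\beta)}$ if $\beta<1/2$, and $\Psi(x)=e^{\sqrt x}$ if $\beta=1/2$. The number of critical sizes passed by the grid is
$$K_n=\max\{r\ge0:Q_r(n^\nu)\le M\}.$$

For $\beta<1/2$ we have $Q_r(x)=x^{\kappa_r}$. With $r_0=\lfloor1/(2\beta)\rfloor$, the exponents are $\kappa_r=r$ for $r\le r_0$ and $\kappa_r=r_0(1-2\beta)^{r_0-r}$ for $r>r_0$. For $q=4$ and large $n$ the first critical sizes are as follows.

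| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\beta=1/6$ | $n$ | $n^2$ | $n^3$ | $n^{9/2}$ |
| $\beta=1/4$ | $n$ | $n^2$ | $n^4$ | $n^8$ |
| $\beta=1/2$ | $n$ | $e^{\sqrt n}$ | $\exp(e^{\sqrt n/2})$ | $\exp\exp(\tfrac12e^{\sqrt n/2})$ |

Informally, a single curve matters only where it has a spike of height about $\sqrt n$. Suppose $r$ curves have overlapping spikes on a window of length $1/Q_r$. For another curve to place a spike inside this window, A4 requires the spike to be narrower by a factor $n^\nu$, and A3 requires its top to have width at most $1/\Psi(Q_r)$. The grid must be fine enough to see that top.

**Proposition 2.1.** Assume Condition A and (1). Fix $K\ge0$ and $\eta\in(0,1)$. If $M\le Q_{K+1}(n^{\nu(1-\eta)})$, then for every $x$,
$$\limsup_{n\to\infty}\Pr(F_{\max,M}\ge x)\le\Pr(R^{[K]}_{\mathbf d}\ge x).$$

In particular, $F_{\max,M}$ is bounded in probability on every polynomial grid. The next result shows that neither the bound nor the critical sizes can be improved.

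**Proposition 2.2.** Let $\gamma$ satisfy Condition B. There is a stationary process $v^\circ$ with continuous paths and covariance $\gamma$, satisfying A4 and depending only on $(\gamma,\beta,q)$, with the following property. Under A1, A2 and (1), for every fixed $K\ge0$ and $\eta>0$ and all grids with $M\ge Q_K(n^{\nu(1+\eta)})$,
$$\liminf_{n\to\infty}\Pr(F_{\max,M}>x)\ge\Pr(R^{[K]}_{\mathbf d}>x)\quad\text{for every }x.$$
Hence $F_{\max,M}\xrightarrow{d}R^{[K]}_{\mathbf d}$ for this process whenever $Q_K(n^{\nu(1+\eta)})\le M\le Q_{K+1}(n^{\nu(1-\eta)})$.

For two groups, $\mathbf w$ and $\mathbf u_i$ are parallel, and the least favourable null limit is
$$R_0^{[K]}=R_0+K\,\frac{\max(\tau_1,\tau_2)}{\min(\tau_1,\tau_2)}.$$
For any $k$ we have $R_0^{[K]}\ge K\chi/(k-1)$. So the test that uses the upper $\alpha$-quantile $C_\alpha$ of $R_0$ has limiting level one for $v^\circ$ once $K\chi>(k-1)C_\alpha$. In a sufficiently unbalanced design this happens already at $K=1$.

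### 2.2. Approximating the Null Distribution

The NPB test resamples the within-group residual curves with replacement and recomputes the statistic. It rejects when the observed statistic exceeds the upper $\alpha$-quantile $C_\alpha^*$ of the bootstrap distribution, where $0<\alpha<1$. The residuals may be drawn from the pooled sample or within groups, and our results cover both schemes.

**Proposition 2.3.** Assume A2, let $\gamma$ satisfy Condition B, and fix grids with $K_n\to\infty$. There is a stationary process with continuous paths and covariance $\gamma$, satisfying A4 and $E\sup_{\mathcal T}v^2<\infty$, with the following property. Under $H_0$ and along a subsequence of sample sizes, $F_{\max,M}\to\infty$ in probability and the NPB test rejects with probability tending to one. The same holds for $F_{\max}$ and its NPB test.

That the bootstrap of an empirical process needs a functional central limit theorem is due to Giné and Zinn (1990). Proposition 2.3 shows that studentization does not even preserve the level.

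### 2.3. The Asymptotic Power

Let $\delta=\sup_t|\mathbf P\mathbf d(t)|/\sigma(t)$. We call a test *root-$n$ consistent* for $v$ if the lower limit of its power under (1) tends to one as $\delta\to\infty$.

**Proposition 2.4.** Assume A2 and let $\gamma$ satisfy Condition B. There is a stationary process with continuous paths and covariance $\gamma$, satisfying A4, such that under every alternative (1) we have $F_{\max}=O_P(1)$ while $C^*_\alpha\to\infty$ in probability. Thus the power of the NPB test tends to zero. This holds on $\mathcal T$ and on all grids with $M\ge n^{\nu(1+\eta)}$ for a fixed $\eta>0$.

A related failure of the multiplier bootstrap, for a triangular array, is Proposition 3.4 of Wu, Guo and Zhou (2026).

With $q=4$, the last two propositions show that the four continuous-time results of ZCTW (their Propositions 2.1–2.4) do not hold under the stated conditions. The gap is the step from continuity of each $F_n$ to equicontinuity of the sequence. Their limit laws for fixed $M$ are not affected.

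The permutation test rejects when the proportion of relabellings whose $F_{\max,M}$ is at least the observed value does not exceed $\alpha$. By A1 its level is at most $\alpha$ on any grid. Its power is described by the next result.

**Proposition 2.5.** Assume A2. The permutation $F_{\max,M}$-test is root-$n$ consistent for every process satisfying Condition A if and only if $\sup_nK_n<\infty$.

For $\beta<1/2$ the condition says that $M$ grows at most polynomially. For $\beta=1/2$ it says that $M$ is bounded by a tower of exponentials in $n$ of fixed height.

## 3. Effect of Very Fine Discretization

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to obtain a value at most one. For $M\ge n^\nu$,
$$K_n=\begin{cases}\dfrac{\log(\log M/\log n)}{\log\{1/(1-2\beta)\}}+O(1),&\beta<1/2,\\[2ex] \log^*M-\log^*n+O(1),&\beta=1/2.\end{cases}\tag{2}$$
The first line follows from the formula for $\kappa_r$. For the second, note that $Q_{r+1}\le\exp(Q_r)$ and $Q_{r+1}^{1/4}\ge\exp(Q_r^{1/4})$ when $r\ge1$ and $x$ is large.

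**Proposition 3.1.** Assume Condition A and (1), and suppose that $K_n\to\infty$ and $K_n\le\sqrt n$. Then
$$F_{\max,M}\le\{1+o_P(1)\}\frac{\chi K_n}{k-1}.$$
Under Condition B, equality holds for the process $v^\circ$ of Proposition 2.2.

By (2), the leading term does not depend on $q$. No finite number of pointwise moments changes either the rate or the constant.

## 4. Concluding Remarks

Under a Hölder covariance, the effect of discretization on the worst case of the $F_{\max}$-test is summarized by the integer $K_n$. It determines the least favourable limit, the rate of divergence, and whether the permutation test is always root-$n$ consistent. On polynomial grids the permutation test has both the level and the consistency that the NPB test was meant to provide.

These are worst-case statements, and they imply nothing adverse about the electrocardiogram analysis of ZCTW. We have not determined the limits inside the critical windows $M=Q_r(n^{\nu+o(1)})$, or the growth when $K_n>\sqrt n$.

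## Appendix: Proofs of the Theoretical Results

Write $h=2\beta$. Constants $c,C>0$ may change from line to line, $|\cdot|$ is the Euclidean norm, and "w.h.p." means with probability tending to one. A vector is *$K$-sparse* if it has at most $K$ nonzero coordinates.

Let $V(t)=n^{-1/2}(v_1(t),\dots,v_n(t))^T$, and let $\Pi$ be the projection of $\mathbb R^n$ that subtracts group means. Let $\mathbf P_n$ and $\mathbf u_{n,i}$ be defined like $\mathbf P$ and $\mathbf u_i$, with $n_i/n$ in place of $\tau_i$. For $x\in\mathbb R^n$ put
$$Ax=\sum_ax_a\mathbf u_{n,g(a)},\qquad \|x\|_*=|x|+|Ax|.$$
Since $\sum_in_i\mathbf u_{n,i}=0$, the map $A$ annihilates constant vectors. Under (1),
$$\frac{(k-1)F_n(t)}{1-k/n}=\mathcal F(t)^2,\qquad \mathcal F(t):=\frac{|AV(t)+\mathbf P_n\mathbf d(t)|}{|\Pi V(t)|}.$$

Put $\mathbf w_n(t)=\{AV(t)+\mathbf P_n\mathbf d(t)\}/\sigma(t)$. By A3, $E\{v(t)-v(t')\}^2\le C|t-t'|^h$. The central limit theorem therefore shows that $\mathbf w_n$ converges jointly to $\mathbf w$ along any finitely many convergent sequences of points.

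We first prove four lemmas.

**Lemma A.1.** Assume Condition A. Let $t=t^{(n)}$ be deterministic and $K'=o(n)$. Uniformly over $K'$-sparse vectors $s$,
$$|\Pi(V(t)+s)|^2=\{1+o_P(1)\}\{\sigma^2(t)+|s|^2\}.$$

*Proof.* By A4 and the weak law of large numbers, $|V(t)|^2=\sigma^2(t)+o_P(1)$. Also $|(I-\Pi)V(t)|^2=O_P(1/n)$ and $|(I-\Pi)s|^2\le K'|s|^2/\min_in_i$. Finally, Hölder's inequality gives
$$|\langle V(t),s\rangle|\le K'^{1/2-1/q}\|V(t)\|_q|s|=O_P\{(K'/n)^{1/2-1/q}\}|s|.\qquad\square$$

**Lemma A.2.** Assume Condition A and let $\varepsilon>0$. There is a deterministic map $\pi$ of the grid into itself, with a bounded number of values and with $|\pi t-t|\le\varepsilon$, such that the following holds with probability at least $1-\varepsilon-o(1)$. For every grid point $t$,
$$V(t)=V(\pi t)+s(t)+\rho(t),\qquad\|\rho(t)\|_*\le\varepsilon,$$
where

- (a) $s(t)$ is $K$-sparse, if $M\le Q_{K+1}(n^{\nu(1-\eta)})$ with $K$ and $\eta$ fixed;
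- (b) $s(t)$ is $(1+\varepsilon)K_n$-sparse, if $K_n\to\infty$.

*Proof.* Let $J=\lceil\log_2M\rceil$. For $0\le j\le J$, define $\pi_jt_l$ by rounding $l-1$ down to a multiple of $2^{J-j}$. Then $\pi_j$ takes at most $2^j$ values, $\pi_jt$ determines $\pi_{j-1}t$, $\pi_Jt=t$, and $|\pi_jt-\pi_{j-1}t|\le C2^{-j}$.

Define the links $\Delta_{j,a}(t)=V_a(\pi_jt)-V_a(\pi_{j-1}t)$. They satisfy
$$nE\Delta_{j,a}^2\le C2^{-hj},\qquad nE|\Delta_{j,a}|^q\le Cn^{-\nu}.$$
Call a link *big* if $|\Delta_{j,a}|>j^{-3}$. With $\ell=\nu\log_2n$, Markov's inequality gives
$$p_j:=n\max_t\Pr\{|\Delta_{j,a}(t)|>j^{-3}\}\le C\min\{j^62^{-hj},\,j^{3q}2^{-\ell}\}.\tag{A.1}$$
Take $\pi=\pi_{j_0}$ for a large fixed $j_0$. Let $s_a(t)$ be the sum of the big links of curve $a$ at levels $j>j_0$, and let $\rho_a(t)$ be the sum of its other links at these levels.

*Step 1: the links that are not big.* We use Bernstein's inequality in the following form. If the $Y_a$ are independent, $|Y_a|\le b$ and $\sum EY_a^2\le\varsigma^2$, then $|\sum(Y_a-EY_a)|\le\varsigma\sqrt{2u}+2bu$ with probability at least $1-2e^{-u}$.

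Let $Y_a=\Delta_{j,a}1\{|\Delta_{j,a}|\le j^{-3}\}$. Since the links are centred, $\sum_a|EY_a|\le Cj^32^{-hj}$. Apply the inequality with $u=2j$ to the $k$ group sums of the $Y_a$. Each is at most $Cj^{-2}$ in absolute value. Apply it also to the $Y_a^2$, for which $\sum EY_a^4\le Cj^{-6}2^{-hj}$. This gives $\sum_aY_a^2\le Cj^{-4}$.

Hence $\|Y\|_*\le Cj^{-2}$ at all values of $\pi_j$, except with probability $C2^je^{-2j}$. Summing over $j>j_0$ gives $\max_t\|\rho(t)\|_*\le C/j_0$ with probability at least $1-C2^{-j_0}$.

It remains to count the set $S(t)$ of curves having a big link at $t$. Links of different curves are independent. So for $j_1\le\dots\le j_r$,
$$\Pr\{\text{at some }t,\ r\text{ distinct curves have big links at levels }j_1,\dots,j_r\}\le2^{j_r}\prod_{l\le r}p_{j_l}.\tag{A.2}$$
Fix a small $\epsilon>0$ and put $\ell'=(1-\epsilon)\ell$.

*Step 2: the case $h<1$.* Put $h'=(1-\epsilon)h$. Since $\max(\ell,hj)\ge(\ell+hj)/2$, (A.1) gives
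$$p_j\le\delta_nj^{-2}2^{-\max(\ell',h'j)},\qquad\delta_n=C_\epsilon2^{-\epsilon\ell/2}\to0.$$
Let $\Sigma_r=\sum_{l\le r}\max(\ell',h'j_l)$. The sum of (A.2) over all $r$ and all tuples with $j_r\le\Sigma_r$ is at most $\sum_{r\ge1}(\delta_n\sum_jj^{-2})^r\to0$. Thus, w.h.p., every tuple that occurs has $j_r>\Sigma_r$, and so does each of its initial segments. It follows that $\Sigma_r\ge\Sigma_{r-1}+\max(\ell',h'\Sigma_r)$, that is,
$$\Sigma_r\ge\max\{\Sigma_{r-1}+\ell',\ \Sigma_{r-1}/(1-h')\}.$$

Write $\kappa_r(h)$ for $\kappa_r$. It satisfies $\kappa_0=0$ and $\kappa_r=\max\{\kappa_{r-1}+1,\kappa_{r-1}/(1-h)\}$, so it is continuous in $h$. We conclude that
$$J>\ell'\kappa_r(h')\quad\text{whenever }|S(t)|\ge r\ge1.$$
In case (a), $J\le(1-\eta)\ell\kappa_{K+1}(h)+1$, which excludes $r=K+1$ if $\epsilon$ is small. In case (b), the bound $\kappa_r(h')\ge(1-h')^{1-r}$ and (2) give $|S(t)|\le(1+\varepsilon)K_n$ if $\epsilon$ is small.

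*Step 3: the case $h=1$, up to one curve.* W.h.p. there is no big link at a level $j\le\ell'$, because $\sum_{j\le\ell'}2^jp_j\to0$. By (A.2), the probability that distinct curves have big links at the same $t$, at levels $\ell'<j\le j'\le2^{j/8}$, is at most
$$C\sum_{j>\ell'}j^62^{-j}\sum_{j'\le2^{j/8}}j'^6\le C\sum_{j>\ell'}j^62^{-j/8}\to0.$$
So w.h.p. every tuple that occurs has $j_1>\ell'$ and $j_{r+1}>2^{j_r/8}$.

Let $z_r=\log_2Q_r(n^\nu)$. For large $n$ we have $z_1=\ell$ and $z_{r+1}=2^{z_r/2}\log_2e$, and induction gives $j_{r+1}\ge8z_r$. Hence $|S(t)|\ge r+1\ge2$ implies $M\ge Q_r(n^\nu)$. Therefore $|S(t)|\le K_n+1$. This proves (b), and in case (a) it gives $|S(t)|\le K+1$.

*Step 4: removing the extra curve in case (a) when $h=1$.* Choose $\epsilon$ so that $1-\epsilon\ge(1+2\epsilon)(1-\eta)$. Put $W_{j,a}(t)=j^{1+\epsilon}\Delta_{j,a}(t)^2$. Call $(j,j')$ *close* if $\ell'<j\le j'\le2^{j/(2+2\epsilon)}$, and let
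$$Z=\max_t\sum_{a\ne a'}\ \sum_{(j,j')\text{ close}}W_{j,a}(t)W_{j',a'}(t).$$
For each pair of levels, bound the maximum by the sum over the values of $\pi_{j'}$. Independence then gives
$$EZ\le C\sum_{j>\ell'}j^{1+\epsilon}2^{-j}\sum_{j'\le2^{j/(2+2\epsilon)}}j'^{1+\epsilon}\le C\sum_{j>\ell'}j^{1+\epsilon}2^{-j\epsilon/(2+2\epsilon)}\to0.$$

Fix $b>0$. If $|s_a(t)|>b$, the Cauchy–Schwarz inequality shows that the weights $W_{j,a}(t)$ of the big links of curve $a$ sum to at least $c_\epsilon b^2$. W.h.p. $Z<(c_\epsilon b^2)^2$ and no link at a level $j\le\ell'$ is big.

On this event, suppose that $K+1$ coordinates of some $s(t)$ exceed $b$ in absolute value. For each of these curves, independently choose one of its big links with probability proportional to its weight. The expected number of close pairs of chosen levels is less than one. So there are levels $j_1\le\dots\le j_{K+1}\le J$ with $j_1>\ell'$ and $j_{r+1}>2^{j_r/(2+2\epsilon)}$.

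Let $z_r'=\log_2Q_r(n^{\nu(1-\eta)})$. Since $(1+2\epsilon)/(2+2\epsilon)>1/2$, induction gives $j_r\ge(1+2\epsilon)z'_r$ for large $n$. This contradicts $J\le z'_{K+1}+1$.

Thus, whenever $s(t)$ has $K+1$ nonzero coordinates, one of them is at most $b$ in absolute value. Moving it into $\rho(t)$ adds at most $Cb$ to $\|\rho(t)\|_*$. Taking $j_0$ large and $b$ small completes the proof. $\square$

**The construction.** Let $m\ge m_0$ with $m_0$ large, and put $N=2^m$ and $\eta_m=1/\log m$. For $l\ge1$ let $x_l=N^{\nu\{1+\eta_ml/(l+1)\}}$. For $1\le r\le\sqrt{2N}$ define
$$L_0=m^{1/4},\qquad L_r^-=Q_r(x_{2r-1}),\qquad L_r=Q_r(x_{2r}),\qquad\omega_r=(mr)^{1/4},\qquad D_r=\frac1{\omega_rL_{r-1}}.$$
The dependence on $m$ is suppressed.

For large $x$, induction on $r$ gives $Q_r(x^\theta)\ge Q_r(x)^\theta$ for all $\theta\ge1$. Also $\log Q_r(x)\ge cr^3\log x$, since $\log Q_r(x)$ grows at least geometrically in $r$. For $l\le2r+1$ we have $\log x_{l+1}/\log x_l\ge1+c\eta_m/r^2$. Therefore
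$$Q_r(x_{l+1})\ge e^{2r\sqrt m}\,Q_r(x_l),\qquad1\le l\le2r+1.\tag{A.3}$$
For $r\ge2$ this gives $Q_{r-1}(x_{2r-1})\ge e^{r\sqrt m}L_{r-1}$. Using the recursion for $Q_r$, and checking $r=1$ directly, we obtain
$$L_r^-\ge N^\nu e^{r\sqrt m}L_{r-1},\qquad e^{r\sqrt m}L_r\le Q_r(N^{\nu(1+\eta_m)}).\tag{A.4}$$

Put $c_r=(L_r^-)^{h-1}\{\log(L_r/L_r^-)\}^{-2}$. We claim that
$$L_0c_1\le Cm^{-7/4}\log^2m,\qquad L_{r-1}c_r\le e^{-r\sqrt m}\quad(r\ge2).\tag{A.5}$$
The first bound follows from $\log(L_1/L_1^-)\ge cm/\log m$. For the second it suffices to show $1/c_r\ge Q_{r-1}(x_{2r-1})$. If $h<1$, this follows from $L_r^-\ge\Psi(Q_{r-1}(x_{2r-1}))$. If $h=1$, then by (A.3),
$$\log(L_r/L_r^-)=Q_{r-1}(x_{2r})^{1/2}-Q_{r-1}(x_{2r-1})^{1/2}\ge Q_{r-1}(x_{2r-1})^{1/2}.$$

Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define the spike
$$\psi_r(t)=\frac1{\log(L_r/L_r^-)}\int_{L_r^-}^{L_r}\phi(ut)\,\frac{du}u.$$
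It takes values in $[0,1]$, equals one on a plateau of length $1/L_r$, and vanishes for $|t|>1/L_r^-$. Since $|\hat\phi(\xi)|\le C(1+|\xi|)^{-2}$,
$$|\hat\psi_r(\xi)|^2\le\frac{C}{\log^2(L_r/L_r^-)\,(L_r^-+|\xi|)^2}\le Cc_r(1+|\xi|)^{-1-h}.\tag{A.6}$$

A curve receives the *label* $(m,r)$ with a probability $p_{m,r}\le\omega_r/N$. These probabilities sum to less than one when $m_0$ is large. With the remaining probability the curve has an empty label and $X=0$. Given the label $(m,r)$, let
$$X(t)=\sqrt N\sum_{l\in\mathbb Z}\zeta_l\,\psi_r\big(t-(l+T)D_r\big),$$
where $T$ is uniform on $[0,1]$ and the amplitudes $\zeta_l$ are i.i.d. and independent of $T$. The amplitudes are either standard normal or uniform on $\{\pm b_m\}$ with $b_m\le1$. By (A.4), the spikes in this sum have disjoint supports.

**Lemma A.3.** Under Condition B, there is $m_0$ such that the following holds for every such choice of probabilities and amplitudes. There is a continuous centred stationary Gaussian process $G$, independent of $X$ and of the label, such that $v=G+X$ is stationary, has continuous paths and covariance $\gamma$, and satisfies A4.

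*Proof.* Given the label $(m,r)$, the process $X$ is centred and stationary, with spectral density $NE\zeta_0^2|\hat\psi_r|^2/(2\pi D_r)$. By (A.5) and (A.6), its unconditional spectral density satisfies
$$f_X(\xi)\le C(1+|\xi|)^{-1-h}\sum_{m\ge m_0}\sum_r\omega_r^2L_{r-1}c_r.$$
The double series converges, so $f_X\le f$ for large $m_0$. Let $G$ have spectral density $f-f_X$. Then $E\{G(t)-G(t')\}^2\le C|t-t'|^h$. By Kolmogorov's criterion, $G$ has a continuous version whose $C^{\beta/2}(\mathcal T)$ norm has all moments.

By (A.4),
$$\Pr\{X(t)\ne0\mid\text{label }(m,r)\}\le\frac2{D_rL_r^-}\le2\omega_rN^{-\nu}e^{-r\sqrt m}.\tag{A.7}$$
Hence $E|X(t)|^q\le C\sum_{m,r}\omega_r^2N^{q/2-1-\nu}e^{-r\sqrt m}<\infty$. $\square$

**Lemma A.4.** Fix $t_0\in\mathcal T$ and $c_1>0$, and suppose that $M\ge Q_R(N^{\nu(1+\eta_m)})$. Condition on the labels. Let curves $a_1,\dots,a_p$ have labels $(m,r_1),\dots,(m,r_p)$ with $r_1<\dots<r_p\le R$, and let $E_j$ be sets with $\Pr(\zeta_0\in E_j)\ge c_1$. Then, with probability tending to one as $m\to\infty$, uniformly in these choices, there is a grid point $t^*$ such that
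$$|t^*-t_0|\le m^{-1/4},\qquad X_{a_j}(t^*)\in\sqrt N E_j\quad\text{for all }j.$$
The point $t^*$ is a function of the labels and of $X_{a_1},\dots,X_{a_p}$ only.

*Proof.* Start with an interval $\mathcal I_0\subset\mathcal T$ of length $1/L_0$ that contains $t_0$. Suppose $\mathcal I_{j-1}$ has been chosen and has length at least $1/L_{r_j-1}=\omega_{r_j}D_{r_j}$. It contains at least $\omega_{r_j}-2$ whole spikes of $X_{a_j}$, and their amplitudes are independent of $\mathcal I_{j-1}$. Let $\mathcal I_j$ be the plateau of the first of these spikes whose amplitude lies in $E_j$. Its length is $1/L_{r_j}$, so the procedure can continue.

The total failure probability is at most $\sum_{r\ge1}(1-c_1)^{(mr)^{1/4}-2}\to0$. By (A.4), $\mathcal I_p$ has length at least $e^{\sqrt m}/M$, so it contains a grid point. On failure, let $t^*$ be a grid point nearest to $t_0$. $\square$

We shall also use the following consequence of the definition of $Q_r$. For all sufficiently small $\eta>0$, all large $x$ and all $r\ge1$,
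$$Q_{r-1}(x^{1+\eta})\le Q_r(x).\tag{A.8}$$

### A.1. Proof of Proposition 2.1

For indices $i_1,\dots,i_K$ with $K\ge1$, the matrix $\mathbf w\mathbf w^T+\sum_r\mathbf u_{i_r}\mathbf u_{i_r}^T$ is the average of the matrices $\mathbf w\mathbf w^T+K\mathbf u_{i_r}\mathbf u_{i_r}^T$. Since $\lambda_{\max}$ is convex, every $K$-sparse $s$ satisfies
$$\Big|\sigma\mathbf w+\sum_as_a\mathbf u_{g(a)}\Big|^2\le\Phi_K(\mathbf w)(\sigma^2+|s|^2).$$
This is trivial for $K=0$. Moreover, $As=\sum_as_a\mathbf u_{g(a)}+o(1)|s|$.

Apply Lemma A.2(a), and apply Lemma A.1 at the boundedly many values of $\pi$. Since $\mathbf d$ is uniformly continuous, we may assume that $|\mathbf d(t)-\mathbf d(\pi t)|\le\varepsilon$. With probability at least $1-\varepsilon-o(1)$, uniformly on the grid,
$$\begin{aligned}\mathcal F(t)&\le\frac{|\sigma(\pi t)\mathbf w_n(\pi t)+As(t)|+2\varepsilon}{\{1-o_P(1)\}\{\sigma^2(\pi t)+|s(t)|^2\}^{1/2}-\varepsilon}\\&\le\{1+C\varepsilon+o_P(1)\}\big\{\Phi_K(\mathbf w_n(\pi t))^{1/2}+C\varepsilon+o(1)\big\}.\end{aligned}\tag{A.9}$$

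Every subsequence has a further subsequence along which the values of $\pi$ converge. Along it, $\max_t\Phi_K(\mathbf w_n(\pi t))$ converges in law to a maximum of $\Phi_K(\mathbf w(\cdot))$ over finitely many points. This maximum is at most $(k-1)R_{\mathbf d}^{[K]}$. The portmanteau theorem, followed by $\varepsilon\downarrow0$, gives the result. $\square$

### A.2. Proof of Proposition 2.2

For $K=0$ the bound holds for every process satisfying Condition A. Indeed, one may restrict the maximum to the grid points nearest to a fixed finite set, and then let that set increase to a dense one.

Let $v^\circ$ be the process of Lemma A.3 with $p_{m,r}=\omega_r/N$ for all labels and with normal amplitudes. Given $n$, choose $m$ so that $N\le n<2N$.

Fix $t_0\in\mathcal T$, a group $i$, $\theta\in\mathbb R$ and $\varepsilon>0$. Let $1\le K\le\sqrt n$ satisfy $M\ge Q_K(N^{\nu(1+\eta_m)})$. We show that w.h.p. there is a grid point $t^*$ with $|t^*-t_0|\le m^{-1/4}$ and
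$$V(t^*)=V(t_0)+s+\rho,\qquad\|\rho\|_*=o_P(1),\tag{A.10}$$
where $s$ is supported on $K$ curves of group $i$, and these $K$ coordinates lie in $[\theta-\varepsilon,\theta+\varepsilon]$.

Except with probability $\sum_r\exp(-n_i\omega_r/N)\to0$, group $i$ contains a curve with label $(m,r)$ for each $r\le K$. Select the first such curve for each $r$, and apply Lemma A.4 with $E_j=\sqrt{n/N}\,[\theta-\varepsilon,\theta+\varepsilon]$. Obtain $\tilde V$ from $V$ by deleting the $X$-parts of the selected curves. Then $V(t^*)=\tilde V(t^*)+s$ with $s$ as required. By (A.7), w.h.p. no curve with a label $(m,\cdot)$ has $X(t_0)\ne0$, so $\tilde V(t_0)=V(t_0)$.

It remains to bound $\rho=\tilde V(t^*)-\tilde V(t_0)$. Condition on the labels $\iota_a$ and on the selected $X$-parts, which fixes $t^*$. The coordinates of $\rho$ are then independent and centred. By stationarity their variances are at most $n^{-1}\varpi_{\iota_a}(m^{-1/4})$, where
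$$\varpi_\iota(b)=\sup_{|u|\le b}E[\{v(u)-v(0)\}^2\mid\iota].$$
For each label, $\varpi_\iota(b)\to0$ as $b\to0$. Also $\varpi_\iota(b)\le4E\{v(0)^2\mid\iota\}$, which is integrable. Dominated convergence gives $E\|\rho\|_*^2\to0$, proving (A.10).

Now let $K$ be fixed as in the proposition. The grid condition above holds for large $n$ because $\eta_m\to0$. Since $\varepsilon$ is arbitrary, (A.10) and Lemma A.1 give
$$\max_l\mathcal F(t_l)\ge\frac{|\sigma(t_0)\mathbf w_n(t_0)+K\theta\mathbf u_i|}{\{\sigma^2(t_0)+K\theta^2\}^{1/2}}-o_P(1).$$
Take the maximum over finitely many triples $(t_0,i,\theta)$ and pass to the limit in law. Then let the set of triples increase to a dense set. The bound follows from the identity
$$\sup_\theta\frac{|\sigma\mathbf w+K\theta\mathbf u|^2}{\sigma^2+K\theta^2}=\lambda_{\max}(\mathbf w\mathbf w^T+K\mathbf u\mathbf u^T).$$
Together with Proposition 2.1, it gives the convergence in distribution. $\square$

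### A.3. Proof of Proposition 2.3

*The bootstrap.* Let $I_1,\dots,I_n$ be the independent resampling indices. Each $I_l$ is uniform on all subjects, or on the group $g(l)$. The normalized bootstrap sample is $V^*=((\Pi V)_{I_l})_{l\le n}$. Put $U_a=\sum_{l:I_l=a}\mathbf u_{n,g(l)}$, and let $\tilde U_a$ be $U_a$ minus its average over the group $g(a)$. Then
$$AV^*=\sum_aV_a\tilde U_a,\qquad E\sum_a|\tilde U_a|^2\le Cn,\qquad|U_a-\tilde U_a|\le C,\tag{A.11}$$
and the $\tilde U_a$ are independent of the data.

*The process.* We use Lemma A.3 with a sparse sequence of stages $m_1<m_2<\cdots$, chosen recursively. Let $B_j$ be a deterministic bound for $\sup|X|+\sup|X'|$ over the labels of the stages before $j$. Choose an integer $\lambda_j\ge2^{4j}(1+B_j)^4$. Then choose $N_j=2^{m_j}$ so large that
$$N_j\ge2^j\lambda_jN_{j-1}\quad(N_0=1),\qquad\lambda_j^3\le\min(\sqrt{N_j},\,K_{N_j}-1).$$
For $r\le\lambda_j^3$, give the label $(m_j,r)$ probability $\lambda_j^{-2}/N_j$ and amplitudes $\pm\lambda_j^{-3/4}$. No other labels are used. Then $E\sup X^2\le\sum_j\lambda_j^{-1/2}<\infty$, so $E\sup_{\mathcal T}v^2<\infty$.

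From now on $n=N_j$, $\lambda=\lambda_j$ and $j\to\infty$.

*The denominators.* Uniformly in $t$, both $|\Pi V(t)|^2$ and $|\Pi V^*(t)|^2$ converge in probability to $\sigma^2=\gamma(0,0)$. To see this, consider the group averages of $v_a^p$ and of $v_{I_l}^p$ for $p=1,2$. They converge at each $t$ by truncation and Chebyshev's inequality, since $\Pr(I_l=I_{l'})=O(1/n)$ for $l\ne l'$. Each summand has the law of $v^p$. So the expected modulus of continuity of each average is at most that of $v^p$, which tends to zero by dominated convergence. This gives uniform convergence of the averages, and the claim follows.

*The other stages.* W.h.p. no curve belongs to a later stage, because $N_j\sum_{j'>j}\lambda_{j'}/N_{j'}\to0$. Let $v_a^<$ be $G_a$, plus $X_a$ if the stage of curve $a$ precedes $j$. For deterministic weights $b\in\mathbb R^n$,
$$E\sup_t\Big|\sum_ab_av_a^<(t)\Big|\le C(1+B_j)|b|.$$
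For the Gaussian part this holds because $\sum_ab_aG_a$ has the law of $|b|G$. For the other part, use $\sup_{\mathcal T}|\varphi|\le\|\varphi\|_{L^2}+\|\varphi'\|_{L^2}$ and independence. By (A.11), these parts contribute $O_P(1+B_j)=o_P(\lambda^{1/4})$ to both $\sup_t|AV|$ and $\sup_t|AV^*|$.

*The observed statistic.* Let $\mathcal A$ be the set of curves of stage $j$. Each curve belongs to $\mathcal A$ independently with probability $\lambda/n$. The labels in $\mathcal A$ are distinct with probability $1-O(1/\lambda)$.

For unit vectors $\vartheta\in\mathbb R^k$, put $\Lambda(\vartheta)=\sum_i\tau_i|\langle\vartheta,\mathbf u_i\rangle|$, and fix a maximizer $\vartheta$. By Lemma A.4 and (A.8), w.h.p. there is a grid point at which $X_a/\sqrt n=\pm\lambda^{-3/4}$ for all $a\in\mathcal A$, with the sign of $\langle\vartheta,\mathbf u_{g(a)}\rangle$. Hence
$$\max_l|AV(t_l)|\ge\lambda^{1/4}\{\max\Lambda-o_P(1)\}.\tag{A.12}$$

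*The bootstrap statistic.* At every $t\in\mathcal T$, the contribution of stage $j$ to $|AV^*(t)|$ is at most
$$\lambda^{-3/4}\sup_{|\vartheta|=1}\sum_{a\in\mathcal A}|\langle\vartheta,\tilde U_a\rangle|.$$
Given the indices, $\lambda^{-1}\sum_{a\in\mathcal A}|\langle\vartheta,\tilde U_a\rangle|$ has mean $n^{-1}\sum_a|\langle\vartheta,\tilde U_a\rangle|$ and variance $O_P(1/\lambda)$. Changing one index changes this mean by $O(1/n)$, so it concentrates around its expectation.

By the Poisson approximation of the resampling counts, that expectation converges to a limit $\Lambda^*(\vartheta)$. For resampling within groups,
$$\Lambda^*(\vartheta)=E|\mathrm{Poisson}(1)-1|\,\Lambda(\vartheta)=(2/e)\Lambda(\vartheta).$$
For pooled resampling the group averages of the $U_a$ tend to zero in $L^2$, and
$$\Lambda^*(\vartheta)=E\Big|\sum_iY_i\langle\vartheta,\mathbf u_i\rangle\Big|,\qquad Y_i\sim\mathrm{Poisson}(\tau_i)\text{ independent}.$$
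Since $\sum_i\tau_i\mathbf u_i=0$, the numbers $\langle\vartheta,\mathbf u_i\rangle$ take both signs whenever $\Lambda(\vartheta)>0$, and the triangle inequality is then strict. So $\max\Lambda^*<\max\Lambda$ for both schemes.

The functions of $\vartheta$ considered here are seminorms, so their convergence in probability is uniform on the sphere. Therefore
$$\sup_t|AV^*(t)|\le\lambda^{1/4}\{\max\Lambda^*+o_P(1)\}.\tag{A.13}$$

Choose $x$ with $(\max\Lambda^*)^2<(k-1)\sigma^2x<(\max\Lambda)^2$. By (A.12), $F_{\max}\ge F_{\max,M}>x\sqrt\lambda$ w.h.p. By (A.13) and Markov's inequality, on the grid and on $\mathcal T$,
$$\Pr(C_\alpha^*>x\sqrt\lambda)\le\alpha^{-1}\Pr(F^*_{\max}>x\sqrt\lambda)\to0.\qquad\square$$

### A.4. Proof of Proposition 2.4

Use Lemma A.3 with only the labels $(m,1)$, with $p_{m,1}=\omega_1/N$ and normal amplitudes.

*The observed statistic is bounded.* W.h.p. no curve in the sample has a label with $2^m>n^2$. For every other label, the $C^{\beta/2}(\mathcal T)$ norm of $v$ has conditional mean at most $n^C$. Take an auxiliary uniform grid of $n^{C'}$ points with $C'$ large. Then, uniformly in $t\in\mathcal T$, the vector $V(t)$ is within $o_P(1)$ in $\|\cdot\|_*$ of its value at the nearest auxiliary point.

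Since $n^{C'}\le Q_{K+1}(n^{\nu/2})$ for some fixed $K$, the decomposition of Lemma A.2(a) extends to all $t\in\mathcal T$. By (A.9), $F_{\max}=O_P(1)$.

*The critical value diverges.* Let $N\le n<2N$ and fix an integer $B$. Let $\mathcal D$ be the set of curves of group 1 that are drawn exactly $B$ times, each time into bootstrap group 1. We have $E|\mathcal D|\ge c_Bn$ for large $n$, and changing one index changes $|\mathcal D|$ by at most two. So $|\mathcal D|\ge c_Bn/2$ w.h.p.

The labels are independent of the indices. Hence w.h.p. some $a\in\mathcal D$ has label $(m,1)$; select the first. Lemma A.4, applied conditionally on the indices, gives a grid point $t^*$ with $X_a(t^*)/\sqrt n\in[1,2]$.

Obtain $\tilde V$ from $V$ by deleting $X_a$. Given the indices, the labels and $X_a$, the coordinates of $\tilde V(t^*)$ are independent and centred, with variances at most $n^{-1}E\{v(0)^2\mid\iota_{a'}\}$ for curve $a'$. Using (A.11) and $U_a=B\mathbf u_{n,1}$, we obtain
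$$|AV^*(t^*)|\ge cB-Y,\qquad|\Pi V^*(t^*)|\le|V^*(t^*)|\le2\sqrt B+Y.$$
Here we may take
$$Y=C+\Big|\sum_{a'}\tilde V_{a'}(t^*)\tilde U_{a'}\Big|+\Big\{\sum_l\tilde V_{I_l}(t^*)^2\Big\}^{1/2}+C|\tilde V(t^*)|,$$
and $EY$ is bounded by a constant that does not depend on $B$.

For large $B$ it follows that $\Pr(F^*_{\max,M}\ge cB)\ge1-C/\sqrt B-o(1)$. Thus $F^*_{\max}\ge F^*_{\max,M}\to\infty$ in probability, and for every $x$,
$$\Pr(C^*_\alpha\le x)\le(1-\alpha)^{-1}\Pr(F^*_{\max,M}\le x)\to0.$$
The residuals do not depend on the mean functions, so this holds under every alternative. $\square$

### A.5. Proof of Proposition 2.5

*Sufficiency.* If $K_n$ is bounded, (A.8) shows that the hypothesis of Proposition 2.1 holds for some fixed $K$ and $\eta$.

Apply a uniform random permutation to the subjects, and call the resulting statistic $F^{\mathrm{perm}}$. After subtracting $\mu_0$ and dividing by $\sqrt n$, the permuted data are $V'(t)+D(t)$. Here $V'$ has the law of $V$, and $D$ contains the permuted mean shifts. We have $\sup_t|D(t)|=O(n^{-1/2})$.

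The number of subjects moved from group $i'$ to group $i$ is $n_in_{i'}/n+O_P(\sqrt n)$. Since $\sum_in_i\mathbf u_{n,i}=0$, this gives $\sup_t|AD(t)|=O_P(n^{-1/2})$. So $D$ can be absorbed into $\rho$ in (A.9), applied with $\mathbf d=0$. Hence
$$\limsup_n\Pr(F^{\mathrm{perm}}\ge x)\le\Pr(R_0^{[K]}\ge x).$$

The test rejects whenever $F_{\max,M}>x$ and $\Pr(F^{\mathrm{perm}}\ge x\mid\text{data})\le\alpha$. By Markov's inequality and the case $K=0$ of Section A.2, the lower limit of its power is at least
$$\Pr(R_{\mathbf d}^{[0]}>x)-\alpha^{-1}\Pr(R_0^{[K]}\ge x).$$
Let $\delta\to\infty$ and then $x\to\infty$.

*Necessity.* Pass to a subsequence along which $K_n\to\infty$. Take $v^\circ$ with the Matérn covariance, and let $Z$ be an independent standard normal variable. The process
$$v(t)=(1-2t)_+\,v^\circ(t)+Z$$
satisfies Condition A. Let $\mathbf d$ vanish on $[0,1/2]$, with $\delta$ arbitrarily large.

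On $[1/2,1]$ we have $v=Z$, so $F_n$ is uniformly $O_P(1)$ there. Apply (A.10) to $v^\circ$ with $t_0=0$, $\theta=1$, $\varepsilon=1/2$ and any fixed $K$. This gives
$$\mathcal F(t^*)\ge\frac{cK-Y_n}{2\sqrt K+Y_n}$$
w.h.p., where $Y_n\ge0$ is tight and does not depend on $K$. So the maximum over the grid points in $[0,1/2]$ diverges in probability, and w.h.p. it equals $F_{\max,M}$.

On that event, the permutation $p$-value is at least the $p$-value computed from $[0,1/2]$ alone. The data on $[0,1/2]$ are exchangeable. Hence the power along the subsequence is at most $\alpha+o(1)$, however large $\delta$ is. $\square$

### A.6. Proof of Proposition 3.1

Use Lemma A.2(b) with $K'=(1+\varepsilon)K_n=o(n)$. A $K'$-sparse vector satisfies $|As|\le\{1+o(1)\}(\chi K')^{1/2}|s|$. By Lemma A.1 and the first inequality in (A.9), with probability at least $1-\varepsilon-o(1)$,
$$\max_l\mathcal F(t_l)\le\{1+C\varepsilon+o_P(1)\}\{(\chi K')^{1/2}+O_P(1)\}.$$
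Since $\varepsilon$ is arbitrary and $K_n\to\infty$, the upper bound follows.

For $v^\circ$, apply (A.10) with $K=K_n-1$, which is allowed by (A.8). Take $\theta=1$ and a group $i$ with $|\mathbf u_i|^2=\chi$. Then
$$|As|\ge\{1-o(1)\}(1-\varepsilon)K\sqrt\chi,\qquad|s|\le(1+\varepsilon)\sqrt K.$$
By Lemma A.1,
$$\mathcal F(t^*)\ge\{1-o_P(1)\}\frac{1-\varepsilon}{1+\varepsilon}(\chi K_n)^{1/2}.$$
Letting $\varepsilon\downarrow0$ proves the equality. $\square$
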